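# Escape and Return: Bregman Paths Select the True Model Below the Lasso Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theory of linearized Bregman iterations, and of their inverse scale space limit, keeps the path inside the oracle subspace until every signal has been found. We ask whether a path that has left this subspace can come back. Take a Gaussian design, $s$ nonzero coefficients drawn from a density that is positive at zero, and noise no larger than the weakest coefficient. We prove that the path returns for sample sizes above $2s\log(p/s^{1/4})$, and does not return in an interval of sample sizes immediately below. The Lasso needs $2s\log p$ samples. Between the two thresholds the irrepresentable condition fails, and the Bregman path selects polynomially many false variables, drops all of them, and lands exactly on the oracle estimator. The number $1/4$ is the persistence exponent of integrated Brownian motion. We also determine how the threshold moves with the noise level.

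## 1 Introduction

In sparse linear regression one observes
$$
y=X\beta^\star+\nu\xi,\qquad \nu=\sigma/\sqrt n,\qquad \xi\sim N(0,I_n), \tag{1.1}
$$
and seeks the signs of $\beta^\star\in\mathbb R^p$, whose support $S$ has size $s$. Throughout, $X\in\mathbb R^{n\times p}$ has independent $N(0,1/n)$ entries, independent of $\xi$. This is the model with standard Gaussian covariates and noise level $\sigma$, divided by $\sqrt n$. Variables outside $S$ are called *null*. A regularization path is *consistent* if some point on it has the sign pattern of $\beta^\star$.

**Example 1** (Lasso path). For the minimizers of $\frac12\|y-X\beta\|^2+\lambda\|\beta\|_1$, Wainwright (2009) located the threshold for sign consistency at $n=2s\log(p-s)$. Below it the Irrepresentable Condition (IRR) fails, however strong the signal. Su (2018) determined how early the first false variable then appears.

**Example 2** (Bregman paths). For the squared loss, the Generalized Linearized Bregman Iteration (GLBI) of Huang and Yao (2018) is
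$$
z_{q+1}=z_q+\delta X^T(y-X\beta_q),\qquad \beta_{q+1}=\kappa\,\mathcal S(z_{q+1},1), \tag{1.2}
$$
where $z_0=\beta_0=0$ and $\mathcal S(\cdot,1)$ is soft thresholding. Letting $\delta\to0$ and $\kappa\to\infty$ gives their inverse scale space flow (GISS),
$$
\dot\rho(t)=X^T(y-X\beta(t)),\qquad \rho(t)\in\partial\|\beta(t)\|_1,\qquad \rho(0)=0. \tag{1.3}
$$
This flow is also the small-initialization limit of training a diagonal linear network (Pesme and Flammarion, 2023).

Osher et al. (2016) proved path consistency of (1.2) and (1.3) under IRR. Huang and Yao (2018) extended this to nonlinear losses by imposing IRR along the whole oracle trajectory. In their picture the path stays in the *oracle subspace* $\{\beta_{S^c}=0\}$, approaches the oracle estimator, and later escapes and overfits. Declèves, Boursier and Flammarion (2026) obtain exact recovery for Gaussian designs when $n\gtrsim s^2+s\log p$, again by preventing every null variable from entering. Huang et al. (2016) weaken IRR by changing the algorithm.

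It is known that (1.3) can drop variables, and that its time average can then differ from the Lasso (Osher et al., 2016; Berthier, 2025). To our knowledge, no gain in sample complexity has been derived from this.

***Can a path that has escaped the oracle subspace return to it?***

It can. When $\sigma$ is at most of the order of the weakest coefficient, Theorem 1 gives the following picture.

| Sample size | Lasso path | GISS path |
|---|---|---|
| between $2s\log(p/s^{1/4})$ and $2s\log p$ | inconsistent | escapes, then returns at the oracle estimator |
| between $2s\log(p/s^{1/2})$ and $2s\log(p/s^{1/4})$ | inconsistent | escapes and is inconsistent |

Here is a heuristic for the exponent. Suppose that the signal columns are orthonormal and $\beta_i^\star=i$ for $i\le s$. Then $\rho_i(t)\approx\min(1,it)$. A null variable $j$ is driven by the force $\sum_i a_{ji}\rho_i(t)$, where $a_j$ holds the regression coefficients of $X_j$ on $X_S$. The Lasso fails once the terminal force exceeds one, which happens for about $pe^{-n/(2s)}$ null variables.

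In (1.3), however, $\rho_j$ is this force *reflected* at $\pm1$. It ends on the upper boundary only if the force ends at its running maximum. At time $t=1/k$, the terminal force minus the current force is
$$
\frac1k\sum_{i\le k}a_{ji}(k-i).
$$
The sum is an integrated random walk, which stays nonnegative for $s$ steps with probability of order $s^{-1/4}$ (Sinai, 1992). So only about $pe^{-n/(2s)}s^{-1/4}$ false variables should survive. The proof has to justify this at all scales $1\le k\le s$ simultaneously, while the false variables act back on the path.

## 2 Path Consistency after an Escape

Let $\beta^o$ be the *oracle estimator*, the least squares fit on $S$. Define the *covering time* of (1.3) by
$$
T=\inf\{t:\ \operatorname{sign}\beta_S(t)=\operatorname{sign}\beta_S^\star\}.
$$
Limits are taken as $s\to\infty$, and "whp" means with probability tending to one.

### 2.1 Basic Assumptions

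**Assumption 1** (Scaling). The ratio $\log p/\log s$ has a limit in $(1,\infty)$. The noise level is positive, and $\log(1/\nu)/\log s\to\gamma\in(0,\infty]$. For a fixed real number $b<\min(2\gamma,1/2)$,
$$
n=2s\big(\log p-(b+o(1))\log s\big).
$$

**Assumption 2** (Graded signal). Let $\beta_{(1)}\le\dots\le\beta_{(s)}$ be the nonzero magnitudes of $\beta^\star$. For a constant $C_0\ge1$,
$$
\beta_{(i)}\ge i/C_0\quad(1\le i\le s),\qquad \|\beta^\star\|^2\le C_0s^3 .
$$
Moreover $\beta_{(i)}/i\to1$ whenever $i\to\infty$ and $i/s\to0$.

*Remark 1.* Assumption 2 describes generic coefficients, in units where the weakest is of order one. Let the coefficients be i.i.d. with finite variance and a density $f$ that is continuous and positive at zero, for instance Gaussian. Multiply $y$ by $2f(0)s$, which only rescales $\beta$ and time in (1.3).

Represent uniform order statistics as ratios of partial sums of exponential variables. The strong law then gives the first and third conditions, and Markov's inequality gives the second, outside an event of arbitrarily small probability. Theorem 1 therefore applies after conditioning on $\beta^\star$.

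The signal-to-noise ratio $\sqrt n\,\beta_{(1)}/\sigma$ is $s^{\gamma+o(1)}$. In particular, $\sigma=O(\beta_{(1)})$ implies $\gamma\ge1/2$.

### 2.2 Path Consistency Theorem

**Theorem 1** (Escape and return). Under Assumptions 1 and 2, put
$$
b^\star=\min(\gamma/2,\ 1/4).
$$
The following hold whp.

*Escape:* If $b>0$, no Lasso solution with any $\lambda>0$ is sign consistent, and GISS selects $s^{b+o(1)}$ distinct null variables before time $T$.

*Return:* If $b<b^\star$, then $\beta(T)=\beta^o$ and $\operatorname{sign}\beta(T)=\operatorname{sign}\beta^\star$. If also $\kappa\ge s^8$ and $\kappa\delta\|X\|^2\le1$, some iterate of GLBI satisfies $\operatorname{sign}\beta_q=\operatorname{sign}\beta^\star$.

*No return:* If $b>b^\star$, then GISS has $\operatorname{sign}\beta(t)\ne\operatorname{sign}\beta^\star$ for every $t\ge0$.

Appendix B compares the path with the oracle dynamics, and Appendix C proves the persistence estimates. Appendices D and E deduce the theorem for GISS and GLBI.

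*Remark 2.* If $s=p^a$ and $\gamma\ge1/2$, the Bregman path needs only a fraction $1-a/4$ of the samples that the Lasso needs. The gain is strict for every $\gamma>0$. The theorem compares the two paths as they stand, without thresholding their output.

*Remark 3.* The converse is proved for GISS on the interval $b^\star<b<\min(2\gamma,1/2)$. This interval is never empty, so $b^\star$ cannot be increased. We do not treat larger $b$, the critical case $b=b^\star$, or nonlinear losses. The bound on $\kappa$ is not optimized.

# Supplementary Material

## A Restricted Dynamics and Preliminaries

After relabeling and changing the signs of columns, assume $S=\{1,\dots,s\}$ and $0<\beta_1^\star\le\dots\le\beta_s^\star$. Fix $b'$ with $\max(b,0)<b'<\min(2\gamma,1/2)$, and set
$$
m=s^{b'},\qquad \omega=\sqrt{s/n},\qquad k=k(t)=\min(1/t,s),\qquad K_0=\log\log s .
$$
Then $\omega\asymp(\log s)^{-1/2}$ and $\sqrt{(\log p)/n}\asymp s^{-1/2}$. Each of $m/\sqrt s$, $\nu\sqrt m$ and $\sigma/\sqrt s$ is $O(s^{-c})$. Constants $c,C>0$ do not depend on $s$, which is taken large. The norm $\|\cdot\|$ is the Euclidean or operator norm.

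Put $H=X_S^TX_S$, and let $\perp$ denote projection onto the orthogonal complement of the range of $X_S$. For null $j$ define
$$
h_j=\sqrt n\,H^{-1}X_S^TX_j,\qquad \zeta_j=\langle X_j^\perp,\xi\rangle .
$$
Given $(X_S,\xi)$, all these variables are independent, with $h_j\sim N(0,H^{-1})$ and $\zeta_j\sim N(0,\|\xi^\perp\|^2/n)$.

**Solutions.** We use the following facts from Burger et al. (2013) and Osher et al. (2016, Section 2). The flow (1.3) has a solution with $\beta$ right-continuous and piecewise constant, and $\rho$ and $X\beta$ are unique. At each time, $\beta(t)$ minimizes $\|y-X\beta\|$ over the cone $\{\beta:\rho(t)\in\partial\|\beta\|_1\}$. In particular the residual norm is non-increasing. Dots denote right derivatives, and $\langle\beta,\dot\rho\rangle=0$.

The *flow on $I$* is (1.3) with design $X_I$ and response $y^I=X_I\beta_I^\star+\nu\xi$. Write $\beta^I$ for its solution, extended by zero, and put
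$$
B^I(t)=\int_0^t\beta^I,\qquad v^I(t)=ty^I-XB^I(t),\qquad \rho^I=X_I^Tv^I,\qquad u^I=\mathbf 1-\rho^I_{S\cap I}.
$$
The entries of $u^I$ lie in $[0,2]$. The flow on $S$ is the oracle dynamics. Call $I$ *admissible* if $I\supseteq S$ and $|I\setminus S|\le m$.

**Reflection.** Let $f$ be continuous with $f(0)=0$. Its *reflection* is $\pi=f-L\in[-1,1]$, where $L(0)=0$, $L$ increases only when $\pi=1$, and $L$ decreases only when $\pi=-1$ (see Kruk et al., 2007). For two inputs $f,\tilde f$, and for $t\le t'$,
$$
\sup_{[0,t]}|L-\tilde L|\le\sup_{[0,t]}|f-\tilde f|,\qquad |L(t')-L(t)|\le\sup_{[t,t']}|f-f(t)| . \tag{A.1}
$$
Indeed, if $L-\tilde L>\sup|f-\tilde f|$, then $\pi<\tilde\pi$, so $L-\tilde L$ cannot increase. The second bound follows by taking $\tilde f$ to be $f$ stopped at $t$.

**Gaussian tools.** We use the Borell–TIS, Slepian and Harris inequalities, and the Gaussian correlation inequality for symmetric convex sets (Royen, 2014). The triangle inequality for the sub-Gaussian norm also gives:

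**(G)** If $g$ is centered Gaussian with covariance $\preceq\lambda^2I$, and $w$ is a fixed Lipschitz curve of length $\ell$, then the total variation of $\langle g,w(\cdot)\rangle$ has sub-Gaussian norm at most $C\lambda\ell$.

**Lemma 1.** The following hold whp.

1. $\|X_I^TX_I-\mathrm{Id}\|\le C\omega$ for all admissible $I$, and $|\|X_i\|^2-1|\le Cs^{-1/2}$ for all $i$.
2. $n/2\le\|\xi^\perp\|^2\le\|\xi\|^2\le2n$.
3. $|\langle X_j^\perp,X_l^\perp\rangle|\le Cs^{-1/2}$ and $|\zeta_j|+\|h_j\|_\infty\le C/\omega$ for all distinct null $j,l$.
4. For $I=S$ and every $I=S\setminus i$, the least squares fit of $y^I$ on $X_I$ is within $C\nu/\omega=o(1)$ of $\beta_I^\star$ in each coordinate.

*Proof.* The standard singular value bound for a Gaussian matrix fails with probability at most $e^{-s}$ for a given admissible set, and there are $e^{o(s)}$ such sets. The other claims are Gaussian or $\chi^2$ tail bounds, with a union bound over polynomially many events. ∎

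## B Comparison with the Oracle Dynamics

### B.1 Decay of the Potential

We adapt the potential function and the Bihari-type argument of Osher et al. (2016) and Huang and Yao (2018). Put
$$
R^I(t)=\{i\in S\cap I:\beta_i^I(t)\le0\},
$$
which contains the support of $u^I(t)$. Let $T^I$ be the first time this set is empty.

**Lemma 2.** On the event of Lemma 1 there is a constant $\bar t$ with the following property. Let $I$ be admissible or of the form $S\setminus i$. In the latter case, $\beta^o$ and $\perp$ refer to $S\setminus i$. Then $T^I\le\bar t-1$, the set $R^I(t)$ is empty for $t\ge T^I$, and for $t\le\bar t$,
$$
\|\beta^I(t)-\beta^o\|^2\le Ck^3,\qquad \sum_{l\in R^I(t)}(\beta_l^\star)^2\le Ck^3,\qquad |R^I(t)|\le Ck. \tag{B.1}
$$
The curve $v^I$ has length at most $C\sqrt s$ on $[0,\bar t]$. The potential $\Psi=\langle\beta^o,u^I\rangle$ is non-increasing on $[0,T^I]$. For $I\subseteq S$, only the parts of Lemma 1 that concern $(X_S,\xi)$ are needed.

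*Proof.* Let $d=\beta^I-\beta^o$. The residual is $\nu\xi^\perp-Xd$, and
$$
|\langle Xd,\nu\xi^\perp\rangle|\le\mu\|d\|,\qquad \mu=C\nu\sqrt m/\omega=o(1).
$$
Since $\langle\beta^I,\dot\rho^I\rangle=0$,
$$
\dot\Psi=\langle Xd,\nu\xi^\perp-Xd\rangle\le-\tfrac12\|d\|^2+\mu\|d\|. \tag{B.2}
$$
Monotonicity of the residual norm gives
$$
\|d(t)\|\le C(\|d(t')\|+\mu)\qquad(t'\le t). \tag{B.3}
$$

For $l\in R=R^I(t)$ we have $|d_l|\ge\beta_l^o\ge\beta_l^\star/2\ge cl$. Hence
$$
\sum_{l\in R}(\beta_l^\star)^2\le4\|d\|^2,\qquad |R|^3\le C\|d\|^2,\qquad \Psi\le2|R|^{1/2}\|d\|\le C\|d\|^{4/3}.
$$
Before $T^I$ we have $\|d\|\ge c$, so
$$
\dot\Psi\le-\tfrac14\|d\|^2\le-c\max(1,\Psi^{3/2}).
$$
Thus $\Psi(t)\le Ct^{-2}$ and $T^I\le C=:\bar t-1$.

For $t<T^I$, integration over $[t/2,t]$ yields a time $t'\le t$ with $\|d(t')\|^2\le Ct^{-3}$. Also $\|d(0)\|^2\le Cs^3$. Now (B.3) gives (B.1) before $T^I$.

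At $T^I$ we have $\dot\Psi=0$, so $\|d\|\le2\mu$ by (B.2). By (B.3), $\|d\|=o(1)$ from then on, and $R$ stays empty. Finally $\|\dot v^I\|\le C(k^{3/2}+\sigma)$, whose integral is $O(\sqrt s)$. ∎

### B.2 Leaving One Variable Out

We use the leave-one-out method, in the spirit of El Karoui et al. (2013). For every $i\le p$ define
$$
G_i(t)=\langle X_i,v^{S\setminus i}(t)\rangle,
$$
where $S\setminus i=S$ if $i$ is null. For null $j$,
$$
G_j(t)=n^{-1/2}\langle h_j,\rho^S(t)\rangle+\nu\zeta_jt. \tag{B.4}
$$
The null variables that come close to entering along the oracle dynamics form the set
$$
N=\{j\notin S:\ \max_{t\le\bar t}|G_j(t)|\ge1-\omega\}.
$$
Put $J=S\cup N$. For null $j$, the set $J\setminus j$ and the flow on it do not depend on $X_j$.

**Lemma 3.** The following hold whp, for all $t\le\bar t$.

(a) $|N|\le s^{b+o(1)}$. In particular, $J$ is admissible.

(b) The total variation of $G_i$ on $[0,\bar t]$ is at most $C\omega\Theta_i$, where $\max_{i\le p}\Theta_i\le C/\omega$ and $\sum_{i\le K}\Theta_i^2\le K/\omega$ for all $K\le s$.

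(c) For every $i$ and every admissible $I$, the vector $w=v^{I\setminus i}(t)-v^{S\setminus i}(t)$ satisfies $|\langle X_i,w\rangle|\le C\sqrt{m/s}\,(1+\|w\|)$.

(d) For null $j$, both $w=u^S(t)$ and $w=u^{J\setminus j}(t)-u^S(t)$ satisfy $|\langle h_j,w\rangle|\le C(1+\|w\|/\omega)$.

(e) For null $j$, integers $K\ge1$, and sets $R\subseteq S$ with $\sum_{i\in R}i^2\le K^3$, we have $\|(h_j)_R\|\le C(\sqrt K+1/\omega)$.

*Proof.* (a) Condition on $(X_S,\xi)$. We have
$$
\|v^S\|^2=\langle\rho^S,H^{-1}\rho^S\rangle+t^2\nu^2\|\xi^\perp\|^2\le(1+o(1))s,
$$
and $\mathbb E\sup|G_j|\le C\omega$ by (G). Borell–TIS gives
$$
\mathbb P(j\in N)\le2e^{-(1-o(1))n/(2s)}=s^{b+o(1)}/p .
$$
Apply Markov's inequality.

(b) Let $\Theta_i$ be $\sqrt n$ times the total variation of $G_i$, divided by the length of $v^{S\setminus i}$. This curve is independent of $X_i$, so $\Theta_i$ has bounded sub-Gaussian norm by (G). This bounds the maximum. By Jensen's inequality, $\mathbb E\exp(cK^{-1}\sum_{i\le K}\Theta_i^2)\le2$. A union bound over dyadic $K$ and $K=s$ finishes the proof, since $e^{-c/\omega}\log s\to0$.

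(c), (d) In each case $w$ is independent of the column against which it is tested. Apply the Gaussian tail bound on a time grid of mesh $s^{-5}$. Take a union bound over the indices and, for (c), over the $e^{O(m\log p)}$ admissible sets. The curves are $Cs^{3/2}$-Lipschitz, so the added constant covers the times between grid points.

(e) Each such set has $|R|\le2K$. Their number is at most $e^K\prod_{i\ge1}(1+e^{-i^2/K^2})\le e^{2K}$. For each set, the bound fails with probability at most $e^{-3K}p^{-2}$. Sum over $R$, $K$ and $j$. ∎

Put $\bar u_i(t)=(1-t\beta_i^\star)_+$ for $i\in S$.

**Lemma 4.** On the events of Lemmas 1 and 3, the following hold for $t\le\bar t$.

(a) The full flow equals the flow on $J$, and $|\rho_j|\le1-\omega/2$ for $j\notin J$.

(b) $\|u^J-u^{J\setminus j}\|\le C\omega$ for $j\in N$.

(c) $\|u^J-u^S\|\le C\omega^{3/2}\sqrt k$.

(d) $\|u^S-\bar u\|\le C\omega^{1/4}\sqrt k$.

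*Proof. Step 1: removing one column.* Let $I\in\{S,J\}$ and $i\in I$. Put $L=B_i^I-t\beta_i^\star$, and let $V=V_i^I(t)$ be its total variation on $[0,t]$. Then
$$
v^I-v^{I\setminus i}=-LX_i-Y,\qquad Y=X_{I\setminus i}\big(B^I-B^{I\setminus i}\big)_{I\setminus i}.
$$
Lemma 1 gives $|\langle X_i,Y\rangle|\le C\omega\|Y\|$. Monotonicity of $\partial\|\cdot\|_1$ on the coordinates $I\setminus i$ gives $\langle\dot Y,-LX_i-Y\rangle\ge0$. Integrating by parts,
$$
\tfrac12\|Y(t)\|^2\le-L(t)\langle X_i,Y(t)\rangle+\int_0^t\langle X_i,Y\rangle\,dL\le C\omega V\sup_{[0,t]}\|Y\|.
$$
Since $V$ is non-decreasing, $\|Y\|\le C\omega V$. Therefore
$$
\|v^I-v^{I\setminus i}\|\le CV,\qquad \|X_{I\setminus i}^T(v^I-v^{I\setminus i})\|\le C\omega V. \tag{B.5}
$$

Set $f_i=G_i+\|X_i\|^2\beta_i^\star t$. Taking the inner product of $v^I$ with $X_i$ gives
$$
\rho_i^I=f_i+e_i^I-\|X_i\|^2B_i^I,
$$
where $e_i^I$ is continuous, vanishes at $0$, and by Lemma 3(c) satisfies
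$$
|e_i^I|\le C\omega^2V+C\sqrt{m/s}\,\big(1+\|v^{I\setminus i}-v^{S\setminus i}\|\big). \tag{B.6}
$$
Thus $\rho_i^I$ is the reflection of $f_i+e_i^I$.

As long as $|e_i^I|<1$, the function $Q=f_i-\|X_i\|^2B_i^I=\rho_i^I-e_i^I$ has the sign of $\beta_i^I$ whenever $\beta_i^I\ne0$. Hence $\frac{d}{dt}|Q|\le|\dot f_i|-\|X_i\|^2|\beta_i^I|$. Integrating and using Lemma 3(b),
$$
V_i^I(t)\le C(1+\beta_i^\star t)\qquad\text{as long as }|e_i^I|<1. \tag{B.7}
$$

*Step 2: null variables.* Monotonicity on the coordinates in $S$ gives
$$
\frac12\frac{d}{dt}\|v^J-v^S\|^2\le-\sum_{j\in N}\beta_j^J(\rho_j^J-G_j)\le C\sum_{j\in N}|\beta_j^J| .
$$
As long as $|e_j^J|<1$ for all $j\in N$, (B.7) gives $V_j^J\le C$, and so $\|v^J-v^S\|\le C\sqrt m$. Then (B.5) and (B.6) give
$$
|e_j^J|\le C\omega^2+Cm/\sqrt s=o(1).
$$
By continuity these bounds hold on all of $[0,\bar t]$. Claim (b) follows from (B.5).

For $j\notin J$, Lemma 3(c) gives
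$$
|\langle X_j,v^J\rangle|\le1-\omega+Cm/\sqrt s\le1-\omega/2 .
$$
So the flow on $J$ solves the full problem. Uniqueness of $\rho$ and $X\beta$, together with linear independence of the columns in $J$, proves (a).

*Step 3: true variables.* Let $i\in S$ and $\beta_i^\star t\le\omega^{-3/2}$. Apply the same continuity argument first to $I=S$ and then to $I=J$. In the second case use
$$
\|v^{J\setminus i}-v^{S\setminus i}\|\le C(V_i^J+\sqrt m+V_i^S).
$$
This gives $|e_i^S|+|e_i^J|\le C\omega^2(1+\beta_i^\star t)$. By (A.1), the same bound holds for $|u_i^J-u_i^S|$.

The vector $u^J-u^S$ is supported in $R=R^J\cup R^S$, and (B.1) gives $\sum_{i\in R}(1+\beta_i^\star t)^2\le Ck$. The indices just treated contribute at most $C\omega^4k$ to $\|u^J-u^S\|^2$. At most $C\omega^3k$ indices of $R$ have $\beta_i^\star t>\omega^{-3/2}$, and each contributes at most $4$. This proves (c).

For (d), note that $1-\bar u_i$ is the reflection of $\beta_i^\star t$. If $\beta_i^\star t\le\omega^{-1/2}$, then $i\le C\omega^{-1/2}k$, and (A.1) gives
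$$
|u_i^S-\bar u_i|\le C(\omega\Theta_i+\omega^{3/2}).
$$
By Lemma 3(b), these indices contribute at most $C\omega^{1/2}k$ to the squared norm. The other indices have $\bar u_i=0$, and at most $C\omega k$ of them lie in $R^S$. ∎

### B.3 The Force on a Null Variable

We now drop the superscript $J$. Thus $T=T^J$ and $u(T)=0$. For $j\in N$, the decomposition $X_j=n^{-1/2}X_Sh_j+X_j^\perp$ gives
$$
\rho_j=W_j-\|X_j^\perp\|^2B_j,\qquad
W_j=\frac{\langle h_j,\rho_S\rangle}{\sqrt n}+\nu\zeta_jt-\sum_{l\in N\setminus j}\langle X_j^\perp,X_l^\perp\rangle B_l . \tag{B.8}
$$
So $\rho_j$ is the reflection of $W_j$. By Lemma 1, $\|X_j^\perp\|^2\ge1/2$. Put
$$
\Delta_j(t)=\sqrt n\,\big(W_j(T)-W_j(t)\big).
$$

**Proposition 1.** On the events of Lemmas 1 and 3, uniformly over $j\in N$ and $t\le T$,
$$
\sup_{[t,T]}|\Delta_j|\le C\big(\sqrt k+\sigma(T-t)\big)/\omega, \tag{B.9}
$$
$$
\big|\Delta_j(t)-\langle h_j,u^S(t)\rangle-\sigma\zeta_j(T-t)\big|\le C(1+\sqrt{\omega k})+o(1)\,\sigma(T-t). \tag{B.10}
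$$
If $k\le K_0$, then $u(t)$ is supported in $\{i\le K_0^2\}$, and
$$
\big|\Delta_j(t)-\langle h_j,u(t)\rangle-\sigma\zeta_j(T-t)\big|\le o(1)\big(\|u(t)\|_1+\sigma(T-t)\big). \tag{B.11}
$$

*Proof.* Put $A_j(t)=\langle h_j,u(t)\rangle+\sigma\zeta_j(T-t)$, and
$$
M=\max_{l\in N}\sup_{[t,T]}|\Delta_l|,\qquad U=\max_{l\in N}\sup_{[t,T]}|A_l| .
$$
By (A.1), $\sqrt n\,|B_l(T)-B_l(t')|\le4M$ for $t'\in[t,T]$. So (B.8) gives $|\Delta_j-A_j|\le Cms^{-1/2}M$ on $[t,T]$. Consequently
$$
M\le2U,\qquad |\Delta_j(t)-A_j(t)|\le s^{-c}U. \tag{B.12}
$$

The vector $u-u^{J\setminus j}$ is supported in $R^J\cup R^{J\setminus j}$. By (B.1), Lemma 3(e) and Lemma 4(b),
$$
|\langle h_j,u-u^{J\setminus j}\rangle|\le C(\omega\sqrt k+1).
$$
By Lemma 3(d) and Lemma 4(b,c),
$$
|\langle h_j,u^{J\setminus j}-u^S\rangle|\le C(1+\sqrt{\omega k}),\qquad |\langle h_j,u^S\rangle|\le C\sqrt k/\omega .
$$
Hence $U\le C(\sqrt k+\sigma(T-t))/\omega$. Together with (B.12), these bounds prove (B.9) and (B.10).

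If $k\le K_0$, every $i\in R(t)$ has $ci\le\beta_i^o\le CK_0^{3/2}$, which gives the support claim. For $t'\in[t,T]$,
$$
\|u(t')\|_1\le C\Psi(t')\le C\Psi(t)\le CK_0^2\|u(t)\|_1 .
$$
So $U\le C(K_0^2\|u(t)\|_1+\sigma(T-t))/\omega$, and (B.12) gives (B.11). ∎

## C Persistence Estimates

### C.1 The Limit Process

Let $A$ be integrated standard Brownian motion. Goldman (1971) proved that
$$
\mathbb P(A\ge-1\text{ on }[0,t])\sim c\,t^{-1/4};
$$
see Aurzada and Simon (2015, Section 3.2). The process $Z(x)=\sqrt3\,e^{-3x/2}A(e^x)$ is stationary, with covariance
$$
\Gamma(x)=\tfrac12\big(3e^{-|x|/2}-e^{-3|x|/2}\big).
$$
The next lemma is a continuity result of the kind proved by Dembo and Mukherjee (2015) and Feldheim et al. (2021). We give a direct proof of the case we need.

**Lemma 5.** For every $\varepsilon>0$ there are $\eta\in(0,\varepsilon)$ and $\tau,\Lambda>0$ such that
$$
\mathbb P(Z>\eta\text{ on }[0,\Lambda])\ge e^{-(1/4+\varepsilon)\Lambda},
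$$
and, for all large $L$,
$$
\mathbb P(Z\ge-\eta\text{ on }\tau\mathbb Z\cap[0,L])\le e^{-(1/4-\varepsilon)L}.
$$

*Proof.* Since $\Gamma\ge0$, Slepian's inequality and subadditivity show that
$$
\theta(\ell)=-\lim_{L\to\infty}L^{-1}\log\mathbb P(Z\ge\ell\text{ on }[0,L])
$$
exists and is finite for every real $\ell$. Gaussian measures are log-concave, so $\theta$ is convex and hence continuous.

The probability that $A\ge-1$ on $[0,e^L]$ is at least $c\,\mathbb P(Z\ge0\text{ on }[0,L])$, by Slepian's inequality. It is at most $\mathbb P(Z\ge-\eta\text{ on }[C_\eta,L])$ for each $\eta>0$. Thus $\theta(-\eta)\le1/4\le\theta(0)$, and so $\theta(0)=1/4$. Choose $\eta$ with $|\theta(\pm2\eta)-1/4|<\varepsilon/2$. The first claim follows for large $\Lambda$.

For the second, let $1/\tau$ be an integer and put
$$
D(x)=Z(x)-e^{-\tau/2}Z(\tau\lfloor x/\tau\rfloor).
$$
Since $|(\log\Gamma)'|\le1/2$, all covariances between $D$ and $Z$ are nonnegative. Slepian's inequality, followed by the Gaussian correlation inequality, gives
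$$
\mathbb P(Z\ge-2\eta\text{ on }[0,L])\ge\mathbb P(Z\ge-\eta\text{ on }\tau\mathbb Z\cap[0,L])\;\mathbb P\Big(\sup_{[0,1]}|D|\le\eta\Big)^{\lceil L\rceil}.
$$
The last probability tends to one as $\tau\to0$, by continuity of $Z$. ∎

### C.2 The Oracle Path on a Logarithmic Scale

For $0\le x\le\log s$, put $\phi(x)=\sqrt3\,e^{-x/2}u^S(e^{-x})$.

**Lemma 6.** Whp,
$$
0\le\langle\phi(x),\phi(x')\rangle\le Ce^{-|x-x'|/2},\qquad \|\phi(x)-\phi(x')\|\le C|x-x'|.
$$
Moreover $\langle\phi(x),\phi(x')\rangle-\Gamma(x-x')\to0$, uniformly for $e^x,e^{x'}\in[K_0/2,\ \omega^{1/4}s]$.

*Proof.* By (B.1), $u^S(t)$ has at most $Ck$ nonzero entries and $\|\dot u^S\|\le Ck^{3/2}$. This gives the first two bounds.

In the stated range, Lemma 4(d) lets us replace $u^S(1/k)$ by $\bar u(1/k)$ with error $o(\sqrt k)$. We may replace the latter by $((1-i/k)_+)_i$ with the same error. Indeed, both vectors vanish for $i>C_0k$, and $\beta_i^\star/i\to1$ uniformly for $\sqrt k\le i\le C_0k$. Finally, for $k\le k'$,
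$$
\sum_i(1-i/k)_+(1-i/k')_+=\frac k2-\frac{k^2}{6k'}+O(1).
$$
Multiplying by $3/\sqrt{kk'}$ gives $\Gamma(\log(k'/k))+o(1)$. ∎

The statements about $H$, $\xi^\perp$ and the oracle dynamics in Lemmas 1, 2, 4(d) and 6 depend only on $(X_S,\xi)$. For the rest of this appendix, fix $(X_S,\xi)$ satisfying them, and let $h\sim N(0,H^{-1})$.

If $h'$ is centered Gaussian with covariance $\preceq C\omega I$, then whp
$$
\sup_x|\langle h',\phi(x)\rangle|\le\omega^{1/4},\qquad \sup_{t\le\bar t}|\langle h',\rho^S(t)\rangle|\le\sqrt s,\qquad \max_{i\le K_0^2}|h_i'|\le\omega^{1/4}. \tag{C.1}
$$
For the first bound, apply (G) on each unit interval and use $e^{-c/\sqrt\omega}\log s\to0$. The second follows from (G), and the third from a union bound. Since $\rho^S(\bar t)=\mathbf 1$, the second also gives $|\langle h',u^S(t)\rangle|\le2\sqrt s$.

### C.3 Upper and Lower Bounds

In the next two lemmas, $\varepsilon>0$ is small and fixed, and $\eta,\tau,\Lambda$ come from Lemma 5. The constants multiplying $\varepsilon$ do not depend on $\varepsilon$.

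**Lemma 7.** Let $k_-=s^{1-4b^\star+\varepsilon}$ and $k_+=s^{1-\varepsilon}$. The event
$$
\sup_{t\le\bar t}|\langle h,\rho^S(t)\rangle|\ge(1-2\omega)\sqrt n,\qquad \langle h,\phi(x)\rangle\ge-\eta/3\ \text{ for all }e^x\in[k_-,k_+] \tag{C.2}
$$
has probability at most $s^{b-b^\star+C\varepsilon}/p$.

*Proof.* Take an independent $h'\sim N(0,(1+C\omega)I-H^{-1})$. Then $g=(h+h')/\sqrt{1+C\omega}$ is standard Gaussian. By (C.1), at the cost of a factor $2$ it suffices to treat the same event for $g$, with thresholds $(1-o(1))\sqrt n$ and $-2\eta/3$. We retain the second condition only on the grid $x_q=\log k_-+q\tau\le\log k_+$.

Write $g=g^-+g^+$, where $g^-$ consists of the coordinates $i\le s^{1-\varepsilon/2}$. By (B.1), the remaining coordinates of $\phi(x_q)$ have squared norm at most $Cs^{-\varepsilon}$. Gaussian tail bounds, (G) and Borell–TIS show that, outside an event of superpolynomially small probability,
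$$
\max_q|\langle g^+,\phi(x_q)\rangle|\le\eta/3,\qquad \sup_t|\langle g^-,\rho^S(t)\rangle|\le C\sqrt s=o(\sqrt n).
$$
We are left with two independent events:
$$
\sup_t|\langle g^+,\rho^S(t)\rangle|\ge(1-o(1))\sqrt n,\qquad\text{and}\qquad \min_q\langle g^-,\phi(x_q)\rangle\ge-\eta .
$$
The first process has variance at most $s$ and expected supremum $O(\sqrt s)$. So the first event has probability at most $s^{b+o(1)}/p$.

For the second, let $\Sigma'$ be the covariance matrix of $(\langle g^-,\phi(x_q)\rangle)_q$, and let $\Sigma$ be that of $(Z(q\tau))_q$. By Lemma 6 and the nonnegativity of $\phi$,
$$
|\Sigma'_{qq'}-\Sigma_{qq'}|\le\min\big(o(1),\,Ce^{-\tau|q-q'|/2}\big).
$$
Summing over rows gives $\|\Sigma'-\Sigma\|\to0$.

The spectral density of $Z$ is proportional to $(\lambda^2+1/4)^{-1}(\lambda^2+9/4)^{-1}$, so $\Sigma\succeq c_\tau I$. Hence $(1-\alpha)\Sigma\preceq\Sigma'\preceq(1+\alpha)\Sigma$ with $\alpha=o(1)$. The dimension is $O(\log s)$, so the density of $N(0,\Sigma')$ is at most $s^{o(1)}$ times that of $N(0,(1+\alpha)\Sigma)$. By Lemma 5, the second event has probability at most
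$$
s^{o(1)}(k_+/k_-)^{-1/4+\varepsilon}\le s^{-b^\star+C\varepsilon}. \qquad∎
$$

**Lemma 8.** Let $k_-=\max(K_0,s^{1-4b^\star-\varepsilon})$. With probability at least $s^{b-b^\star-C\varepsilon}/p$,
$$
\begin{aligned}
&\langle h,\mathbf 1\rangle\ge(1+\eta)\sqrt n,\qquad h_i\ge1\ \text{ for }i\le K_0^2,\\
&\langle h,u^S(t)\rangle\ge\eta\sqrt k/4\ \text{ whenever }k(t)\ge k_- .
\end{aligned} \tag{C.3}
$$

*Proof.* Write $h=\sqrt{1-C\omega}\,g+h'$, with $g$ standard Gaussian and $h'$ independent of covariance $\preceq C'\omega I$. Put $k_+=\omega^{1/4}s$. Cover $[\log k_-,\log k_+]$ by at most $1+(4b^\star+\varepsilon)(\log s)/\Lambda$ subintervals of length $\Lambda$. By (C.1), it suffices to bound from below the probability that all of the following occur:

1. $\langle g,\mathbf 1\rangle\ge(1+2\eta)\sqrt n$, and $\langle g,u^S(t)\rangle\ge4\sqrt s$ for all $t\le1/k_+$;
2. $\langle g,\phi\rangle\ge\eta$ on each of the subintervals;
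3. $g_i\ge2$ for $i\le K_0^2$.

Because $u^S\ge0$, all these events are increasing in $g$. By Harris's inequality, their joint probability is at least the product of their probabilities, with one factor for each subinterval.

Event 3 has probability $s^{-o(1)}$.

For event 2, Lemma 6 gives convergence of covariances and, by Kolmogorov's criterion, tightness. So $\langle g,\phi\rangle$ on any sequence of the subintervals converges in law to $Z$ in $C[0,\Lambda]$. For large $s$, each factor is therefore at least $e^{-(1/4+2\varepsilon)\Lambda}$. Their product is at least $s^{-b^\star-C\varepsilon}$.

For event 1, write $g=\bar g\mathbf 1+\tilde g$, where the coordinate mean $\bar g$ is independent of $\tilde g$. The condition on $\langle g,\mathbf 1\rangle$ has probability at least $s^{b-C\varepsilon}/p$, and it implies $\bar g\ge\sqrt n/s$. For $t\le1/k_+$, Lemma 4(d) gives
$$
\|u^S(t)\|\ge\|\bar u(1/k_+)\|-C\omega^{1/4}\sqrt s\ge c\sqrt{k_+}.
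$$
Since $\|u^S\|_1\ge\|u^S\|^2/2$, we get $\bar g\|u^S(t)\|_1\ge c\,\omega^{-3/4}\sqrt s$. By (G), $\sup_t|\langle\tilde g,u^S(t)\rangle|\le C\sqrt s$ with probability at least $1/2$. Thus event 1 has probability at least $s^{b-C\varepsilon}/(2p)$. ∎

## D Path Consistency of GISS

*Proof of Theorem 1 for GISS.* We work on the events of Lemmas 1, 3 and 6. Lemmas 4(c) and 6 show that $u(2/K_0)\ne0$. By Lemma 2,
$$
2/K_0<T\le\bar t-1. \tag{D.1}
$$

*Escape.* Let $b>0$ and fix a small $\eta>0$. Given $(X_S,\xi)$, the number of null $j$ with
$$
\langle h_j,\mathbf 1\rangle\ge(1+\eta)\sqrt n,\qquad \zeta_j\ge1
$$
is binomial with mean at least $s^{b-C\eta}$. Whp it is at least half its mean.

The optimality conditions for a sign consistent Lasso solution require
$$
\big|\langle h_j,\mathbf 1\rangle/\sqrt n+\nu\zeta_j/\lambda\big|\le1 .
$$
Any such $j$ violates this for every $\lambda>0$.

Each such $j$ lies in $N$, by (B.4) at $t=\bar t$. By (B.10) at $t=0$, it has $W_j(T)>1$. Hence $B_j(T)>0$, so $j$ was selected before $T$. Since $\eta$ is arbitrary, at least $s^{b-o(1)}$ null variables are selected. Lemmas 3(a) and 4(a) give the matching upper bound.

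*Return.* Let $b<b^\star$, and take $k_\pm$ from Lemma 7. Suppose that $\rho_j(T)\ge1-n^{-1/2}$ for some $j\in N$. Let $t=1/k$ with $k\in[k_-,k_+]$. Then $t<T$ by (D.1).

By (B.9) and (A.1), $\rho_j$ varies by $o(1)$ on $[t,T]$, so it is positive there. Thus $B_j$ is non-decreasing on $[t,T]$, and (B.8) gives
$$
\Delta_j(t)\ge\sqrt n\,\big(\rho_j(T)-\rho_j(t)\big)\ge-1 .
$$
We have $\sigma/\omega\le s^{1/2-2b^\star+o(1)}=o(\sqrt{k_-})$. So (B.10) yields
$$
\langle h_j,u^S(t)\rangle\ge-o(\sqrt k),
$$
uniformly in $k$. Together with $j\in N$ and (B.4), this shows that $h_j$ satisfies (C.2). If instead $\rho_j(T)\le-1+n^{-1/2}$, then $-h_j$ satisfies (C.2).

By Lemma 7, the probability that some $\pm h_j$ satisfies (C.2) is at most $2s^{b-b^\star+C\varepsilon}$. This tends to zero for small $\varepsilon$. Using Lemma 4(a) for $j\notin J$, we conclude that whp
$$
\|\rho_{S^c}(T)\|_\infty\le1-n^{-1/2}. \tag{D.2}
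$$
Therefore $\beta_{S^c}(T)=0$. Since $\beta_S(T)>0$, no sign constraint is active on $S$, and $\beta(T)=\beta^o$.

*No return.* Let $b>b^\star$, and take $\varepsilon$ small and $k_-$ from Lemma 8. By that lemma and conditional independence, whp some null $j$ satisfies both (C.3) and $\zeta_j\ge1$. As above, $j\in N$ and $W_j(T)>1$.

We claim that $\Delta_j\ge0$ on $[0,T]$. In (B.10) and (B.11), the noise term minus its error is at least $\sigma(T-t)/2$. There are three ranges of $k$.

- If $k\ge k_-$, then (C.3) and (B.10) give $\Delta_j\ge\eta\sqrt k/4-C(1+\sqrt{\omega k})>0$.
- If $k\le K_0$, then (C.3) gives $\langle h_j,u\rangle\ge\|u\|_1$, and (B.11) gives $\Delta_j\ge0$.
- If $K_0<k<k_-$, then $\gamma<1/2$ and $k_-=s^{1-2\gamma-\varepsilon}$. By (D.1), $T-t\ge1/K_0$. Hence (B.10) and Lemma 3(d) give $\Delta_j\ge\sigma/(2K_0)-C\sqrt{k_-}/\omega$. This is positive because $\sigma=s^{1/2-\gamma+o(1)}$.

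Let $t$ be the last time in $[0,T]$ at which $\rho_j=1$, or $t=0$ if there is none. Then $B_j$ is non-increasing on $[t,T]$, so
$$
\rho_j(T)\ge\rho_j(t)+W_j(T)-W_j(t)\ge1 .
$$
Thus the cone over which $\beta(T)$ minimizes the residual contains $\beta^o$ plus any positive multiple of the $j$-th coordinate vector. Since $\langle X_j,y-X\beta^o\rangle=\nu\zeta_j>0$, it follows that
$$
\|y-X\beta(T)\|<\|y-X\beta^o\| .
$$
The residual norm is non-increasing, so no $\beta(t)$ with $t\ge T$ is supported in $S$. For $t<T$ the signs on $S$ are wrong, by the definition of $T$. ∎

## E Path Consistency of GLBI

*Proof of Theorem 1 for GLBI.* We work on the event (D.2). While $\beta(t)=\beta^o$, each null coordinate of $\rho$ moves at speed $\nu|\zeta_j|=o(1)$. So on $\mathcal I=[T,T+n^{-1/2}]$,
$$
\beta(t)=\beta^o,\qquad \rho_S(t)=\mathbf 1,\qquad \|\rho_{S^c}(t)\|_\infty\le1-\tfrac12n^{-1/2}. \tag{E.1}
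$$

Write $z_q=X^Tv_q$, where $v_0=0$ and $v_{q+1}=v_q+\delta(y-X\beta_q)$. This is the usual dual form of (1.2): gradient descent on the convex function
$$
\tfrac\kappa2\|\mathcal S(X^Tv,1)\|^2-\langle y,v\rangle,
$$
whose gradient is $\kappa\|X\|^2$-Lipschitz. With the assumed step size the gradient norm is non-increasing, so $\|y-X\beta_q\|\le\|y\|\le Cs^{3/2}$.

Let $\hat v$ interpolate the values $\hat v(q\delta)=v_q$ linearly. Since $z_q-\beta_q/\kappa\in\partial\|\beta_q\|_1$, monotonicity gives
$$
\langle z_q-\rho(t),\beta_q-\beta(t)\rangle\ge\kappa^{-1}\langle\beta_q,\beta_q-\beta(t)\rangle\ge-\frac{\|\beta(t)\|^2}{4\kappa}.
$$
For $t\in[q\delta,(q+1)\delta)$ we have $\|\hat v(t)-v_q\|\le\delta\|y\|$ and $\|X(\beta_q-\beta(t))\|\le2\|y\|$. Therefore, on $[0,\bar t]$,
$$
\frac12\frac d{dt}\|\hat v-v\|^2\le\frac{\|\beta(t)\|^2}{4\kappa}+2\delta\|y\|^2\le\frac{Cs^3}{\kappa},
$$
and so $\|\hat v-v\|\le Cs^{-5/2}$. By (E.1), every iterate with $q\delta\in\mathcal I$ is supported in $S$. It satisfies $\|z_{q,S}-\mathbf 1\|\le Cs^{-5/2}$, and the bound on its residual gives $\|\beta_q\|\le Cs^{3/2}$.

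During these iterations, the projection of $v_q$ onto the range of $X_S$ performs gradient descent on
$$
F(w)=\tfrac\kappa2\|\mathcal S(X_S^Tw,1)\|^2-\langle X\beta^o,w\rangle,
$$
with gradient $X(\beta_q-\beta^o)$. Its optimality gap is
$$
\langle\beta_S^o,\mathbf 1-z_{q,S}\rangle+\frac{\|\beta_q\|^2+\|\beta^o\|^2}{2\kappa}\le\frac Cs .
$$
Each step decreases $F$ by at least $\delta\|X(\beta_q-\beta^o)\|^2/2$, and $\mathcal I$ contains at least $n^{-1/2}/(2\delta)$ steps. Hence one of these iterates has
$$
\|\beta_q-\beta^o\|^2\le C\sqrt n/s=o(1).
$$
This iterate is supported in $S$, and $\min_{i\in S}\beta_i^o\ge c$. It therefore has the sign pattern of $\beta^\star$. ∎
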